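# Too Clean to Transfer: The Price of Two-step Approaches to Wildly Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *wildly unsupervised domain adaptation* (WUDA), source labels are noisy and target data are unlabeled. A *two-step approach* corrects the source labels without looking at the target and then adapts from the corrected data. We ask how many more source labels the best such approach needs than a *one-step approach*, if it may leave a fraction $r$ of the labels wrong. We answer this question for every binary class of finite VC dimension under class-conditional noise. Exactly three behaviors occur: there is no loss, the loss is a factor $\Theta(\log(1/r))$, or it is a factor $\Theta(1/(r\log(1/r)))$. Two combinatorial properties of the class decide the case. Linear classifiers are in the first case in dimension one, in the second in dimensions two and three, and in the third from dimension four on. For nearly complete cleaning in dimension $q$, we prove that $n$ labels become $\Theta(nq\log n)$. The lower bounds hold for every choice of the two steps.

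**Index Terms:** domain adaptation, label correction, sample complexity

## 1 Introduction

*Unsupervised domain adaptation* (UDA) uses labeled source data and unlabeled target data to classify a target domain. Liu et al. [1] studied the version with noisy source labels and named it WUDA. They contrasted two designs. A two-step approach replaces the noisy labels by pseudo labels and then adapts. A one-step approach, such as their Butterfly, handles noise and adaptation together.

They regard the first design as a compromise, because the pseudo labels remain noisy and one term of their risk bound need not decrease. However, an upper bound cannot show that a design is inferior. A better cleaner, followed by an adapter that knows how the cleaner works, might lose nothing.

We show that it usually must lose, and that the loss grows as the cleaner improves. Before the target is known, any small subpopulation of the source might turn out to matter. The evidence that one of them has unusual labels looks like noise. A cleaner cannot remove most of the noise and keep that evidence for all of them.

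Let $\Pi(r)$ be the asymptotic worst-case factor by which cleaning to residual noise $r$ increases the number of source labels. Our main result is the following classification.

| Hypothesis class | Price $\Pi(r)$ | Linear classifiers in $\mathbb R^q$ |
|---|---|---|
| finite star number | at most $1$ | $q=1$ |
| infinite star number, not woven | $\Theta(\log(1/r))$ | $q=2,3$ |
| woven | $\Theta\big(1/(r\log(1/r))\big)$ | $q\ge4$ |

A class is *woven* if it realizes nearly regular point–line incidence structures of arbitrarily large degree (Definition 2). To interpret the last row, note that a cleaner can leave an $r$ fraction of the labels untouched and the adapter can discard all the others. This costs $O(1/r)$. For woven classes, correcting a label is therefore, up to a logarithm, as wasteful as deleting it.

## 2 Literature Review

This section reviews work on noisy sources and on the cost of label noise.

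Methods for adaptation from noisy sources include denoising invariant components [2], transferable curricula [3], Butterfly [1], and offline filtering followed by adaptation [4]. The analyses in [1], [4] give upper bounds on the target risk. We know of no earlier lower bound that separates all two-step approaches from one-step approaches.

Learning one domain under label noise is classical [5]. Rich classes pay an additional logarithmic factor [6]. This factor is governed by the star number [8], which was introduced for active learning [7]. These results measure the cost of cleaning, whereas in our hard tasks the cleaning alone is trivial. Feng et al. [9] study the information lost in the noise channel. We study the further information lost in the cleaner.

Section 8 credits the sources of our techniques.

## 3 Preliminary

In this section, we fix notation and record two standard bounds.

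### 3.1 Notations

- $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has VC dimension $d<\infty$ and satisfies the usual measurability conditions. By Sauer's lemma, it has at most $(N+1)^d$ traces on $N$ points.
- $P_s$ and $P_t$ are the source and target marginals, and $f\in\mathcal H$ labels both domains.
- $\tilde y_i$ and $\hat y_i$ are the noisy label and the pseudo label of the source point $x_i$. We write $\tilde y_I=(\tilde y_i)_{i\in I}$.
- $\mathsf H$, $\mathsf I$, $\mathrm{KL}$ and $\mathrm{TV}$ denote entropy, mutual information, relative entropy and total variation, with natural logarithms.
- $\phi(r)=-r\ln r-(1-r)\ln(1-r)$ is the binary entropy.

### 3.2 Label noise and voting

A known transition matrix $Q$ flips each true label $y$ independently with probability $\rho_y\in(0,1/2)$. Put
$$\rho=\max(\rho_0,\rho_1),\qquad \beta=1-2\sqrt{\rho(1-\rho)},\qquad \kappa=1/\min(\rho_0,\rho_1).$$

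To *open* a label means to read it. If each of $t$ labels is opened independently with probability $a$, then
$$\Pr(\text{the correct opened labels do not outnumber the wrong ones})\le e^{-\beta at}.\tag{1}$$
Indeed, for $\gamma=\sqrt{(1-\rho)/\rho}$, the variable $\gamma^{\#\text{wrong}-\#\text{correct}}$ has mean at most $(1-a\beta)^t$.

Now open each of $N$ labels with probability $a$, and let $g\in\mathcal H$ be an *empirical risk minimizer* (ERM) on the opened labels. Apply (1) to the points where a given trace differs from $f$, and take a union bound over traces. This gives
$$\Pr\Big(\#\{i\le N:g(x_i)\ne f(x_i)\}>\frac{(d+1)\ln(N+1)}{\beta a}\Big)\le\frac1{N+1}.\tag{2}$$

## 4 The Price of Two-step Approaches

In this section, we define the price and state the main theorem.

**Problem 1 (Price of two steps).** A *task* consists of a tolerance $\varepsilon$ and a set of triples $(P_s,P_t,f)$ with $f\in\mathcal H$. An output $\hat f$ *succeeds* if $P_t(\hat f\ne f)\le\varepsilon$. Methods may depend on the task, and the following requirements apply to each of its triples.

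- A *one-step approach* receives $P_t$ and $n$ i.i.d. noisy source examples. It must succeed with probability at least $0.9$.
- A *two-step approach with residual* $r<1/2$ consists of a cleaner and an adapter that share a random seed. The cleaner receives $N$ i.i.d. noisy source examples and outputs $\hat y\in\{0,1\}^N$ with
$$\mathbb E\,\#\{i:\hat y_i\ne f(x_i)\}\le rN.$$
The adapter receives $P_t$ and $(x_i,\hat y_i)_{i\le N}$. It must succeed with probability at least $0.8$.

For each task, take the least $N$ that admits a two-step approach. Let $N^*(n,r)$ be its supremum over the tasks that have a one-step approach with $n$ examples. Determine
$$\Pi(r)=\limsup_{n\to\infty}N^*(n,r)/n.$$

**Remark 1.** Access to $P_t$ stands for plentiful unlabeled data. Our upper bounds pass the target data on unchanged. In our lower bounds, the one-step approach needs only the finite support of $P_t$, which an unlabeled sample reveals.

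### 4.1 What determines the price

**Definition 1 (Star number [7]).** The star number $\mathfrak s$ is the supremum of the $m$ for which there are points $z_1,\dots,z_m$ and $f_0,\dots,f_m\in\mathcal H$ such that $f_j(z_i)\ne f_0(z_i)$ exactly when $i=j$.

**Definition 2 (Weave).** Take a finite nonempty vertex set $V$, points $(z_v)_{v\in V}$ that need not be distinct, and $f_0,\dots,f_b\in\mathcal H$. For $j\ge1$, call $D_j=\{v:f_j(z_v)\ne f_0(z_v)\}$ a *line*. This system is a *$k$-weave* if

1. every line has $k$ vertices, and any two lines share at most one vertex;
2. the average degree $J=bk/|V|$ is at least $k$, and every vertex lies on at most $4J$ lines.

The class $\mathcal H$ is *woven* if it has a $k$-weave for every $k\ge2$.

**Remark 2.** On any finite list of points, consider the disagreement sets with a fixed $f_0$ that have size at most $K$. Their union has size at most $\mathfrak sK$, because each member of a minimal subcover has a private point and these points form a star. The lines of a $k$-weave cover more than $k(k-1)$ vertices. Hence woven classes have $\mathfrak s=\infty$.

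### 4.2 Only three prices are possible

**Theorem 1.** *For all sufficiently small $r$, with constants depending only on $\mathcal H$ and $Q$:*

1. *if $\mathfrak s<\infty$, then $\Pi(r)\le1$;*
2. *if $\mathfrak s=\infty$ and $\mathcal H$ is not woven, then $\Pi(r)=\Theta(\log(1/r))$;*
3. *if $\mathcal H$ is woven, then $\Pi(r)=\Theta\big(1/(r\log(1/r))\big)$.*

The lower bounds are Theorems 2 and 3. The upper bounds are Theorems 4 and 5.

**Remark 3.** The quantity $N^*(n,r)$ is nonincreasing in $r$. Hence, if $\mathfrak s=\infty$, any cleaner whose residual tends to zero pays an unbounded factor.

## 5 Analysis of Two-step Approaches

In this section, we prove the lower bounds. Throughout the paper, every lemma that is only sketched is proved in full in the Appendix.

### 5.1 Subpopulation tasks

Fix a finitely supported $P_s$, a reference $f_0\in\mathcal H$ and $\varepsilon=1/4$. In a *subpopulation task of mass $p$*, every triple has $P_t=P_s(\cdot\mid D)$ for some $D$ in the support of $P_s$ with $P_s(D)=p$. Moreover, either $f=f_0$ on all of $D$ or $f=1-f_0$ on all of $D$.

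A one-step approach lets the examples that fall in $D$ vote between $f_0$ and $1-f_0$. By the calculation behind (1), it fails with probability at most $e^{-\beta pn}$. Thus it needs only
$$n=\lceil 3/(\beta p)\rceil\le4/(\beta p)\tag{3}$$
examples.

Now fix a two-step approach. Let $\omega$ consist of the seed and the features. The law of $\omega$ does not depend on $f$, and given $\omega$, the vector $\hat y$ is a function of the independent bits $\tilde y_i$.

Let $\delta(f,f')$ be the total variation distance between the laws of $(\omega,\hat y)$ under $f$ and $f'$. Suppose that $f_0$ and $f$ occur with the same target and disagree on it. No output succeeds for both, so
$$\delta(f_0,f)\ge0.6.\tag{4}$$

All information quantities below are computed with $\omega$ fixed and with true labeling $f_0$. If $f_0$ occurs in the task, subadditivity of entropy and concavity of $\phi$ give
$$\mathbb E_\omega\,\mathsf H(\hat y)\le N\phi(r).\tag{5}$$
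We also use that $\sum_j\mathsf I(A_j;Z)\le\mathsf H(Z)$ whenever the $A_j$ are independent.

### 5.2 Stars force a logarithmic price

**Lemma 1.** *Let $f_0$ be any labeling that occurs with $P_s$ in the task, and let $L\ge1$ be an integer. Suppose that, on the support of $P_s$, the labelings $f_1,\dots,f_m$ differ from $f_0$ on disjoint sets, each of mass at most $L/(e^2N)$. Then*
$$\frac1m\sum_{j=1}^m\delta(f_0,f_j)\le e^{-L}+\kappa^L\sqrt{N\phi(r)/m}.$$

*Proof (sketch).* The $m$ sets share the budget (5). On at most $L$ examples, the likelihood ratio is at most $\kappa^L$. ∎

**Theorem 2.** *If $\mathfrak s=\infty$, then $\Pi(r)\ge c\ln(1/r)$ for small $r$, where $c>0$ depends only on $Q$.*

*Proof.* Let $P_s$ be uniform on a star with $m$ points. Pair the target concentrated at $z_j$ with both $f_0$ and $f_j$. This is a subpopulation task of mass $1/m$.

Put $L=\lfloor\ln(1/r)/(8\ln\kappa)\rfloor$. If $N\le Lm/e^2$, the bound in Lemma 1 is at most $e^{-L}+r^{-1/8}\sqrt{L\phi(r)}$. This tends to zero with $r$, contradicting (4). Hence $N>Lm/e^2$, and (3) gives $N/n\ge\beta L/(4e^2)$. Let $m\to\infty$. ∎

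### 5.3 Weaves force the largest price

The factor $\kappa^L$ limits Lemma 1 to a logarithm. It reflects the cleaner's ability to report the few subpopulations whose labels jointly look unusual. In a weave, almost every example lies on some line that looks unusual, so this strategy breaks down.

The next lemma removes the factor from the main term. The factor multiplies only the dependence that the cleaner creates among the labels of a line.

**Lemma 2.** *Fix $\omega$. Let $f$ differ from $f_0$ exactly on the examples in $I$, where $|I|\le L$. Let $Z$ be any function of $\tilde y$, with laws $\mu_0$ and $\mu$ under $f_0$ and $f$. Then*
$$\mathrm{KL}(\mu_0\|\mu)\le\kappa^3\sum_{i\in I}\mathsf I(\tilde y_i;Z)+\kappa^{2L}\Big(\sum_{i\in I}\mathsf I(\tilde y_i;\tilde y_{I\setminus i}\mid Z)\Big)^{1/2}.$$

*Proof (sketch).* If the labels in $I$ were independent given $Z$, the log-likelihood ratio would split into single-label terms. The second term pays for the dependence. ∎

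Now take a $k$-weave. Draw each source point by choosing a uniform vertex, and include the chosen vertices in $\omega$. Let $I_j\subseteq[N]$ be the examples on line $j$. Call the line *good* if $|I_j|\le L$ and none of its vertices is drawn twice. Revealing a few noisy labels removes most of the dependence along good lines.

**Lemma 3.** *Let $\alpha\in(0,1)$ and let $T\ge1$ be an integer. There is a random set $R\subseteq[N]$, independent of everything else, with $\mathbb E|R|\le\alpha N$ and the following property. For $Z=(\hat y,\tilde y_R)$, every $\omega$ and every $i$,*
$$\mathbb E_R\sum_{\text{good }j:\ i\in I_j}\mathsf I(\tilde y_i;\tilde y_{I_j\setminus i}\mid Z)\le\frac{4J}{T}+\Big(\frac T\alpha\Big)^L,$$
*where each information is computed with $R$ fixed.*

*Proof (sketch).* Reveal labels in $T$ batches. If many lines are informative about $\tilde y_i$, the next batch probably contains one of them. This cannot happen often, because $\tilde y_i$ is a single bit. ∎

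**Theorem 3.** *If $\mathcal H$ is woven, then $\Pi(r)\ge\beta/(400\kappa^3\phi(r))$ for every $r\in(0,1/2)$.*

*Proof.* For each line $j$, pair the target $P_s(\cdot\mid f_j\ne f_0)$ with both $f_0$ and $f_j$. This is a subpopulation task of mass $p=k/|V|<1/(k-1)$, and there are $b=J/p$ lines. Put
$$\lambda=\frac1{100\kappa^3\phi(r)},\qquad L=\lceil10\lambda\rceil,\qquad\alpha=\phi(r),$$
and suppose that $Np\le\lambda$.

Take $Z$ from Lemma 3, and let $\mu_j$ be its law under $f_j$. Below, $\mathbb E$ averages over $\omega$, $R$ and a uniform line $j$. The degree bound and (5) give
$$\mathbb E\sum_{i\in I_j}\mathsf I(\tilde y_i;Z)\le\frac{4J}b\,\mathbb E\,\mathsf H(Z)\le4pN(\phi(r)+\alpha)\le8\lambda\phi(r).$$
Next, sum Lemma 3 over $i$, divide by $b$, and use $J\ge k$. Lemma 2 and Jensen's inequality then give
$$\mathbb E\big[1_{j\text{ good}}\,\mathrm{KL}(\mu_0\|\mu_j)\big]\le0.08+\kappa^{2L}\sqrt{\lambda\Big(\frac4T+\frac{(T/\alpha)^L}k\Big)}.$$
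Choose $T$ large and then $k$ large, so that the right side is at most $0.18$.

By Markov's inequality and a union bound over pairs of examples, a line fails to be good with probability at most $0.1+\lambda^2/k$. Since $Z$ contains $\hat y$, Pinsker's inequality gives
$$\frac1b\sum_j\delta(f_0,f_j)\le0.3+0.1+\lambda^2/k<0.6$$
for large $k$. This contradicts (4). Hence $N>\lambda/p$, and (3) gives $N/n\ge\beta\lambda/4$. Finally, $n\to\infty$ as $k\to\infty$. ∎

## 6 How to Clean without Loss in Principle

All our adapters rebuild $n$ noisy examples and run the one-step approach on them. The cleaner helps by leaving a short note in the pseudo labels.

**Lemma 4 (Matrix embedding [16]).** *If $N\ge20/r$, a note of up to $(rN/5)\log_2(2/r)$ bits can be written into any vector in $\{0,1\}^N$ by flipping at most $rN/2$ entries. The note can be read without the original vector.*

*Proof.* Let $w=\lceil\log_2(2/r)\rceil$. Form $\lfloor N/2^w\rfloor$ blocks, each indexed by $\mathbb F_2^w$. Their number lies between $rN/5$ and $rN/2$. In each block, at most one flip sets $\sum_v y_vv\in\mathbb F_2^w$ to any desired value. ∎

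The note can be short if the cleaner knows which of its labels are in doubt. A *checker* outputs a classifier $g\in\mathcal H$, a doubtful set $U\subseteq[N]$ and a set $S\subseteq[N]$ of size $n$. The set $S$ must depend only on the seed. The pair $(g,U)$ must be computed without opening any label in $S$.

**Lemma 5.** *Let $r$ be small and $n$ large. Suppose that, for every $P_s$ and $f$, a checker has two properties:*

- *$g$ errs on at most $rN/2$ examples in expectation;*
- *with probability at least $0.9$, $g$ is correct on $S\setminus U$ and $|S\cap U|\le r^2n$.*

*Then $N^*(n,r)\le N$.*

*Proof.* The cleaner labels all examples by $g$. If $|S\cap U|\le r^2n$, it also writes a note containing the trace of $g$ on $S$, the set $S\cap U$, and $\tilde y_{S\cap U}$. Given the features, the number of possible notes is at most
$$(n+1)^d\,e^{n\phi(r^2)}\,2^{r^2n}\le2^{rn/5}$$
for small $r$ and large $n$. So Lemma 4 applies, and the residual is at most $r$.

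The adapter keeps the recorded labels on $S\cap U$. On $S\setminus U$, it passes $g(x_i)$ through fresh noise $Q$. It then runs the one-step approach on these $n$ examples.

Consider the ideal sample that uses $f(x_i)$ in place of $g(x_i)$. Given the seed, the features and the labels outside $S$, the set $U$ is fixed. Hence the ideal sample consists of exactly $n$ i.i.d. noisy examples. The two samples coincide with probability at least $0.9$, so the adapter succeeds with probability at least $0.8$. ∎

**Theorem 4.** *Every VC class has $\Pi(r)\le5/(r\log_2(2/r))$. If $\mathfrak s<\infty$, then $\Pi(r)\le1$ for small $r$.*

*Proof.* For the first claim, relabel by ERM on all examples. By (2), this makes $O(\log N)$ errors in expectation. Then use Lemma 4 to record the first $n$ noisy labels, from which the adapter runs the one-step approach.

For the second claim, fix $a\in(0,1/2)$ and put $N=\lceil(1+2a)n\rceil$. Open each label with probability $a$, let $g$ be the ERM, and let $K=O(\log N)$ be the threshold in (2). Let $U$ be the union of all disagreement sets with $g$ on the sample that have size at most $K$. By Remark 2, $|U|\le\mathfrak sK$. By (2), $U$ contains every error of $g$ with probability $1-o(1)$.

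Since $(1-a)(1+2a)>1$, at least $n$ labels stay unopened with probability $1-o(1)$. Let $S$ be the first $n$ of them. If there are fewer, which the seed alone determines, return a fixed output. Now apply Lemma 5 and let $a\to0$. ∎

**Remark 4.** In Lemma 5, the note serves only to tell the adapter which labels are in doubt and what they were. A pipeline could pass explicit flags instead. Allowing flags on an expected $r$ fraction of the examples at most doubles the bound (5), so Theorem 1 is unchanged.

## 7 Multiscale Checking: An Optimal Two-step Approach

This section gives the logarithmic upper bound. Fix $k\ge2$ such that $\mathcal H$ has no $k$-weave.

### 7.1 What does the absence of weaves give?

After a few examples are set aside, every small error set is covered by fewer than $k$ small neighborhoods. Their size does not depend on the sample size.

**Lemma 6.** *Let $V$ be a finite set of examples, $g\in\mathcal H$, $K\ge1$ and $u\in(0,1)$. For $f'\in\mathcal H$, write $D_{f'}=\{i\in V:f'(x_i)\ne g(x_i)\}$. There are a set $W\subseteq V$ and neighborhoods $\Gamma(i)\subseteq V$, for $i\in V$, such that*

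1. *$|W|\le u|V|$ and $|\Gamma(i)|\le3k^2(4kK/u)^k$;*
2. *$i'\in\Gamma(i)$ if and only if $i\in\Gamma(i')$;*
3. *whenever $|D_{f'}|\le K$, fewer than $k$ neighborhoods cover $D_{f'}\setminus W$.*

*Proof (sketch).* Greedily pack $k$-subsets of small disagreement sets, with pairwise overlaps of at most one and a cap on degrees. Let $W$ be the vertices at the cap. Maximality gives the cover. If $W$ were large, random thinning would produce a $k$-weave. ∎

### 7.2 Checking procedure

ERM leaves $O(\log N)$ errors. Each round below divides the bound on the number of errors outside $U$ by four.

**Algorithm 1: Multiscale checking** (parameters $u$ and $K_0$; write $K_j=4^jK_0$)

1. **Open** each label with probability $1/8$. Let $g$ be the ERM and set $U=\emptyset$.
2. **Set** $j^*$ to the least $j\ge0$ with $K_j\ge8(d+1)\ln(N+1)/\beta$.
3. **For** $j=j^*,\dots,1$:
   - Let $V$ be the unopened examples outside $U$. Obtain $W$ and $\Gamma$ from Lemma 6 with parameters $K_j$ and $2^{-j}u$.
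   - Call a set $D_{f'}\cap\Gamma(i)$, with $f'\in\mathcal H$ and $i\in V$, a *piece* if its size is at least $K_{j-1}/k$.
   - Open each unopened label, inside or outside $U$, with probability $2^{-j-3}$.
   - Add $W$ to $U$. Also add every piece in which a strict majority of the newly opened labels disagree with $g$.
4. **Output** $g$, $U$ and a uniformly random set $S$ of $n$ unopened examples.

The openings and $S$ depend only on the seed. If fewer than $N/2$ labels would stay unopened, we return a fixed output instead. Each label is opened independently with probability at most $1/4$, so this has probability $o(1)$.

### 7.3 A sample bound for multiscale checking

**Theorem 5.** *If $\mathcal H$ has no $k$-weave, then $\Pi(r)\le C\ln(1/r)$ for small $r$, where $C$ depends only on $d$, $k$ and $Q$.*

*Proof.* Put $u=r^3$ and
$$G_j=3k^2(4k\,8^jK_0/u)^k,\qquad\eta_j=\exp(-\beta2^{j-5}K_0/k).$$
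Here $G_j$ bounds the size of a neighborhood in round $j$, and $\eta_j$ is the bound (1) for a piece in that round. Since $\ln(G_j+1)=O(j+\ln K_0+\ln(1/u))$, we can take $K_0=C'\ln(1/u)\ge1$, with $C'$ depending only on $d,k,Q$, such that
$$(G_j+1)^{d+1}\eta_j\le2^{-j}u\qquad\text{for all }j\ge1.\tag{6}$$
Let $N=\lceil40K_0n\rceil$. We verify the conditions of Lemma 5. The first follows from (2).

*Errors outside $U$.* Let $E_j$ be the event that, for every $j'$ with $j\le j'\le j^*$, at most $K_{j'}$ unopened errors of $g$ lie outside $U$ at the start of round $j'$. Round $0$ means the end of the loop. By (2), $\Pr(E_{j^*})=1-o(1)$.

Condition on the features and on a history before round $j$ that satisfies $E_j$. The labels in $V$ are unopened, so their noise is still independent. Fewer than $k$ sets $D_f\cap\Gamma(i)$ cover $D_f\setminus W$. Those that are not pieces contain fewer than $K_{j-1}$ examples in total. On each of the others, $g$ is wrong throughout, so by (1) the set enters $U$ except with probability $\eta_j$.

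Thus $E_{j-1}$ fails with conditional probability at most $k\eta_j\le2^{-j}u$. Summing over $j$ gives $\Pr(E_0)\ge1-u-o(1)$.

*Size of $U$.* Under the same conditioning, round $j$ adds three kinds of examples.

- The set $W$ has at most $2^{-j}uN$ examples.
- At most $K_jG_j$ neighborhoods meet $D_f$. Together they have at most $K_jG_j^2$ examples.
- On any other neighborhood, $g$ is correct. Such a neighborhood has at most $(G_j+1)^d$ pieces, each added with probability at most $\eta_j$. By (6), these pieces add at most $2^{-j}uN$ examples in expectation.

Since $j^*=O(\log\log N)$, we have $\sum_{j\le j^*}K_jG_j^2=o(N)$. Therefore $\mathbb E[|U|1_{E_0}]\le2uN+o(N)$.

*The set $S$.* Each unopened example enters $S$ with probability at most $2n/N$. On $E_0$, the set $S\setminus U$ thus contains an error with probability at most $2nK_0/N\le0.05$. By Markov's inequality, the probability that $E_0$ holds and $|S\cap U|>r^2n$ is at most $4r+o(1)$.

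The total failure probability is at most $r^3+0.05+4r+o(1)$, which is below $0.1$ for $r\le0.01$ and large $n$. Lemma 5 gives $\Pi(r)\le40K_0$. ∎

This completes the proof of Theorem 1.

## 8 Comparison to Related Works

In this section, we identify the earlier ideas that our proofs use.

**Relations to constrained estimation.** Bickel and Ritov [11] asked whether one estimate can be plugged into many later problems without loss. Problem 1 is a question of this kind, with an arbitrary second step. Lemma 1 is a hide-and-seek argument in the style of Shamir [12]. Lemma 3 builds on the pinning technique of Montanari [13] and Raghavendra and Tan [14]. Their versions decorrelate random tuples, whereas we need the lines of a sparse incidence structure.

**Relations to selective classification.** Abstaining on a disagreement region, as in Theorem 4, follows El-Yaniv and Wiener [10]. The subcover argument in Remark 2 is standard for the star number [7]. When $\mathfrak s=\infty$, that region can be the whole sample, which is why Algorithm 1 is needed.

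**Relations to extremal combinatorics.** The thinning in Lemma 6 adapts the degree-proportional sampling of Janzer and Sudakov [15]. We add a rejection coin to each edge, which equalizes expected degrees in one round. Matrix embedding is due to Crandall; see [16]. A change between dimensions three and four is also known for the size of $\varepsilon$-nets [18], [19]. Below we use the lifting of rectangles to halfspaces from [19].

## 9 Linear Classifiers

We now apply the theory to $\mathcal H_q=\{x\mapsto1[\langle w,x\rangle\ge t]\}$ on $\mathbb R^q$.

### 9.1 Results in fixed dimension

**Corollary 1.** *The class $\mathcal H_q$ is in case 1 of Theorem 1 for $q=1$, in case 2 for $q\in\{2,3\}$, and in case 3 for $q\ge4$.*

*Proof.* For $q=1$, every labeling is monotone. A point whose two neighbors share its label cannot be flipped alone, so $\mathfrak s\le4$. For $q\ge2$, any number of points on a circle form a star with $f_0\equiv0$.

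Suppose that $q\le3$ and that there is a $k$-weave with $k\ge4$. View it in $\mathbb R^3$. Shift the thresholds slightly and perturb the points into general position, preserving all labels.

Each line has at least $k/2$ vertices in one of the two classes of $f_0$. At least $b/2$ lines use the same class $V'$, and their parts in $V'$ are cut from $V'$ by halfspaces. Keep each vertex of $V'$ independently with probability $1/k$. A part of size $t\in[k/2,k]$ keeps exactly two vertices with probability
$$\binom t2k^{-2}(1-1/k)^{t-2}\ge1/48.$$
Different lines give different pairs. By Clarkson and Shor [17], at most $C_0m$ pairs can be cut by halfspaces from $m$ points in general position in $\mathbb R^3$, for an absolute constant $C_0$. Taking expectations gives $b/96\le C_0|V|/k$. Hence $k\le J\le96C_0$, and the class is not woven.

For $q\ge4$, take $V=\{0,\dots,k-1\}^k$ with its axis-parallel lines. Every line has $k$ vertices, every vertex has degree $k$, and two lines share at most one vertex. Use the classical digit-reversal coordinates
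$$\xi(v)=\sum_iv_ik^{k-i},\qquad\zeta(v)=\sum_iv_ik^{i-1}.$$
A line fixes a prefix and a suffix of $v$. It is therefore the set where $\xi\in[a_1,a_2]$ and $\zeta\in[a_3,a_4]$, for some integers $a_1,\dots,a_4$. This condition is equivalent to
$$5^{\xi-a_2}+5^{a_1-\xi}+5^{\zeta-a_4}+5^{a_3-\zeta}\le4,$$
which is a halfspace condition on $z_v=(5^\xi,5^{-\xi},5^\zeta,5^{-\zeta})$. With $f_0\equiv0$, we obtain a $k$-weave. ∎

### 9.2 Results for nearly complete cleaning

Theorem 1 fixes $r$ and lets $n$ grow, and the weaves above are very large. The next result holds at polynomial sample sizes.

**Theorem 6.** *There are $c,C>0$, depending only on $Q$, such that for $\mathcal H_q$ with $q\ge2$, $n\ge q^C$ and $1/n\le r\le n^{-1/2}$,*
$$c\,nq\ln n\le N^*(n,r)\le C\,nq\ln n.$$

*Proof.* For the upper bound, relabel by ERM on all examples. By (2), with $N$ a large constant times $nq\ln n$, the expected number of errors is at most $N/(10n)\le rN$. A random set of $n$ examples is then free of errors with probability at least $0.9$. The adapter adds fresh noise to their pseudo labels and runs the one-step approach.

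For the lower bound, let $\ell=\lfloor q/2\rfloor$ and $m=\lfloor\beta n/3\rfloor$. In each of $\ell$ orthogonal planes, take $m$ distinct unit vectors. Let $P_s$ be uniform on these $m\ell$ points.

For a set $\tau$ with at most one point in each plane, define
$$f_\tau(x)=1\Big[\Big\langle\sum_{z\in\tau}z,\;x\Big\rangle\ge1\Big].$$
On the support of $P_s$, this is the indicator of $\tau$. The task consists of all triples $(P_s,P_s(\cdot\mid\sigma),f_\tau)$ such that $\sigma$ has exactly one point in each plane and $f_\tau$ is constant on $\sigma$. It is a subpopulation task of mass $1/m$ with reference $f_\emptyset$, so one step needs at most $n$ examples. Every $f_\tau$ occurs in it.

Put $L=\lfloor\ln n/(8\ln\kappa)\rfloor$, and suppose that $N\le Lm\ell/e^2$. Draw $\sigma$ uniformly, one plane at a time. At each step, Lemma 1 applies with the points already drawn defining $f_0$. The triangle inequality gives
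$$\mathbb E_\sigma\,\delta(f_\emptyset,f_\sigma)\le\ell\Big(e^{-L}+n^{1/8}\sqrt{L\ell\,\phi(n^{-1/2})}\Big)\le C'q^{3/2}n^{-c'},$$
where $c',C'>0$ depend only on $Q$. For $n\ge q^C$ with $C$ large, this contradicts (4). Hence $N>Lm\ell/e^2\ge c\,nq\ln n$. ∎

## 10 Conclusions

This paper determines, up to constants, the worst-case price of correcting source labels before the target is known. Stars and weaves divide VC classes into exactly three cases. For every class with infinite star number, the preference for one-step approaches in [1] is justified, and a more accurate cleaner only widens the gap. In practice, the results argue for keeping the original labels next to the corrected ones.

Our results concern sample size, for binary realizable labels and a known transition matrix. They do not cover running time or methods that drop examples, and they do not show that Butterfly itself is optimal. Multiclass labels and instance-dependent noise remain open.

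## References

[1] F. Liu, J. Lu, B. Han, G. Niu, G. Zhang, and M. Sugiyama, "Butterfly: One-step approach towards wildly unsupervised domain adaptation," arXiv:1905.07720.

[2] X. Yu, T. Liu, M. Gong, K. Zhang, K. Batmanghelich, and D. Tao, "Transfer learning with label noise," arXiv:1707.09724.

[3] Y. Shu, Z. Cao, M. Long, and J. Wang, "Transferable curriculum for weakly-supervised domain adaptation," *AAAI*, 2019.

[4] Z. Han, X.-J. Gui, C. Cui, and Y. Yin, "Towards accurate and robust domain adaptation under noisy environments," *IJCAI*, 2020.

[5] D. Angluin and P. Laird, "Learning from noisy examples," *Machine Learning*, 1988.

[6] P. Massart and É. Nédélec, "Risk bounds for statistical learning," *Annals of Statistics*, 2006.

[7] S. Hanneke and L. Yang, "Minimax analysis of active learning," *JMLR*, 2015.

[8] S. Hanneke, "Refined error bounds for several learning algorithms," *JMLR*, 2016.

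[9] C. Feng et al., "Deconstructing the failure of ideal noise correction: A three-pillar diagnosis," arXiv:2603.12997.

[10] R. El-Yaniv and Y. Wiener, "On the foundations of noise-free selective classification," *JMLR*, 2010.

[11] P. Bickel and Y. Ritov, "Nonparametric estimators which can be 'plugged-in'," *Annals of Statistics*, 2003.

[12] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," *NeurIPS*, 2014.

[13] A. Montanari, "Estimating random variables from random sparse observations," *European Transactions on Telecommunications*, 2008.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[15] O. Janzer and B. Sudakov, "Resolution of the Erdős–Sauer problem on regular subgraphs," arXiv:2204.12455.

[16] A. Westfeld, "F5: A steganographic algorithm," *Information Hiding*, 2001.

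[17] K. Clarkson and P. Shor, "Applications of random sampling in computational geometry, II," *Discrete & Computational Geometry*, 1989.

[18] J. Matoušek, R. Seidel, and E. Welzl, "How to net a lot with little: Small ε-nets for disks and halfspaces," *SoCG*, 1990.

[19] J. Pach and G. Tardos, "Tight lower bounds for the size of epsilon-nets," *Journal of the AMS*, 2013.

## Appendix: Proofs

This section gives the full proofs of Lemmas 1, 2, 3 and 6.

Fix $\omega$, and let $\mathbb E_0$ denote expectation under $f_0$. If $f$ differs from $f_0$ exactly on the examples in $I$, the likelihood ratio of $\tilde y$ is $\Lambda=\prod_{i\in I}\Lambda_i$. Each factor $\Lambda_i$ is a function of $\tilde y_i$, lies in $[1/\kappa,\kappa]$ and has mean one under $f_0$. The likelihood ratio of any function $Z$ of $\tilde y$ is $\mathbb E_0[\Lambda\mid Z]$.

### A.1 Proof of Lemma 1

Let $I_j$ be the examples on which $f_j\ne f_0$. Its size is binomial with mean at most $L/e^2$. The bound $\Pr(|I_j|\ge L)\le(e\,\mathbb E|I_j|/L)^L$ gives $\Pr(|I_j|>L)\le e^{-L}$.

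Fix $\omega$ with $|I_j|\le L$. Let $\nu$ be the law of $\tilde y_{I_j}$ under $f_0$, and let $\nu_{\hat y}$ be its conditional law given $\hat y$. Since $0\le\Lambda\le\kappa^L$, the distance between the two laws of $\hat y$ is
$$\tfrac12\,\mathbb E_0\big|\mathbb E_0[\Lambda\mid\hat y]-\mathbb E_0\Lambda\big|\le\kappa^L\,\mathbb E_0\mathrm{TV}(\nu_{\hat y},\nu)\le\kappa^L\sqrt{\mathsf I(\tilde y_{I_j};\hat y)},$$
by Pinsker's and Jensen's inequalities.

The sets $I_j$ are disjoint, so $\sum_j\mathsf I(\tilde y_{I_j};\hat y)\le\mathsf H(\hat y)$. Average over $j$ and $\omega$, and use Jensen's inequality and (5). ∎

### A.2 Proof of Lemma 2

Let $\nu$ be the conditional law of $\tilde y_I$ given $Z$ under $f_0$, with marginals $\nu_i$. Put $\bar\Lambda_i=\mathbb E_0[\Lambda_i\mid Z]$.

The numbers $\mathbb E_0[\Lambda\mid Z]$ and $\prod_i\bar\Lambda_i$ are the means of $\Lambda$ under $\nu$ and under $\bigotimes_i\nu_i$. Both are at least $\kappa^{-L}$, and they differ by at most $\kappa^L\,\mathrm{TV}(\nu,\bigotimes_i\nu_i)$. Hence
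$$\mathrm{KL}(\mu_0\|\mu)=-\mathbb E_0\ln\mathbb E_0[\Lambda\mid Z]\le-\sum_{i\in I}\mathbb E_0\ln\bar\Lambda_i+\kappa^{2L}\,\mathbb E_0\mathrm{TV}\Big(\nu,\bigotimes_i\nu_i\Big).$$

For the first term, use $-\ln t\le(1-t)+(1-t)^2/t$ and $\mathbb E_0\bar\Lambda_i=1$. Also, $|1-\bar\Lambda_i|$ is at most $\kappa$ times the total variation distance between $\nu_i$ and the law of $\tilde y_i$. Pinsker's inequality then gives
$$-\mathbb E_0\ln\bar\Lambda_i\le\kappa\,\mathbb E_0(1-\bar\Lambda_i)^2\le\kappa^3\,\mathsf I(\tilde y_i;Z).$$

For the second term, the chain rule gives
$$\mathbb E_0\mathrm{KL}\Big(\nu\,\Big\|\bigotimes_i\nu_i\Big)=\sum_{i\in I}\mathsf I(\tilde y_i;\tilde y_{\{i'\in I:\,i'<i\}}\mid Z)\le\sum_{i\in I}\mathsf I(\tilde y_i;\tilde y_{I\setminus i}\mid Z).$$
Pinsker's and Jensen's inequalities finish the proof. ∎

### A.3 Proof of Lemma 3

Let $B_1,\dots,B_T$ be independent random subsets of $[N]$, each containing every index independently with probability $\alpha/T$. Put $R_t=B_1\cup\dots\cup B_t$ and $Z_t=(\hat y,\tilde y_{R_t})$. Let $R=R_t$ for a uniform $t\in\{0,\dots,T-1\}$. Then $\mathbb E|R|\le\alpha N$.

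Fix $\omega$ and $i$. With the batches held fixed, define
$$\iota_t=\mathsf I(\tilde y_i;\tilde y_{B_{t+1}}\mid Z_t),\qquad a_{j,t}=\mathsf I(\tilde y_i;\tilde y_{I_j\setminus i}\mid Z_t)\le1.$$
The chain rule gives $\sum_{t<T}\iota_t\le\ln2\le1$.

Consider the good lines $j$ with $i\in I_j$. There are at most $4J$ of them. Two of them share only the vertex of example $i$, and that vertex was drawn only once. Hence the sets $I_j\setminus i$ are disjoint.

Condition on $B_1,\dots,B_t$, which determines the numbers $a_{j,t}$, and list these lines in decreasing order of $a_{j,t}$. Say that line $j$ is *caught* if $I_j\setminus i\subseteq B_{t+1}$. The lines are caught independently, each with probability at least $(\alpha/T)^L$. The expected number of lines before the first caught line, counting all lines if none is caught, is therefore at most $(T/\alpha)^L$.

A caught line satisfies $a_{j,t}\le\iota_t$, and so does every later line in the list. Thus
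$$\mathbb E\sum_ja_{j,t}\le4J\,\mathbb E\,\iota_t+(T/\alpha)^L.$$
Averaging over $t$ proves the lemma. ∎

### A.4 Proof of Lemma 6

Put
$$\theta=\Big(\frac u{4kK}\Big)^k,\qquad\Delta=\lceil2k/\theta\rceil,\qquad M=4K\Delta\theta\ge8k.$$
Call a $k$-set $A\subseteq V$ *admissible* if $A\subseteq D_{f_A}$ for some $f_A\in\mathcal H$ with $|D_{f_A}|\le K$. Take a maximal family $\mathcal G$ of admissible sets, called edges, such that two edges share at most one vertex and all degrees are at most $\Delta$.

Let $W$ be the set of vertices of degree $\Delta$. Let $\Gamma(i)$ be the union of $\{i\}$ and all edges through $i$. This relation is symmetric, and $|\Gamma(i)|\le k\Delta\le3k^2/\theta$.

*The cover.* Suppose that $|D_{f'}|\le K$. Take a maximal subset of $D_{f'}\setminus W$ with no two vertices in a common edge. It has fewer than $k$ vertices, since any $k$ of them could be added to $\mathcal G$ as a new edge. By maximality, their neighborhoods cover $D_{f'}\setminus W$.

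*The size of $W$.* Suppose that $|W|>u|V|$. We construct a $k$-weave.

We have $|\mathcal G|>u\Delta|V|/k$. Repeatedly delete a vertex of degree less than $u\Delta/k$, together with its edges. This removes fewer than $u\Delta|V|/k$ edges. A nonempty family $\mathcal G'$ remains, and every remaining vertex has degree $\deg(i)\in[u\Delta/k,\Delta]$ in it.

Keep each remaining vertex independently with probability
$$\pi_i=\frac{\deg(i)}{4K\Delta}\in\Big[\frac u{4kK},\ \frac1{4K}\Big].$$
An edge $A\in\mathcal G'$ *survives* if all its vertices are kept and an independent coin of probability $\theta/\prod_{i\in A}\pi_i\le1$ succeeds. Every edge survives with probability exactly $\theta$. Condition on the survival of $A$, and consider two bad events.

- *Some vertex of $D_{f_A}\setminus A$ is kept.* This has probability at most $K/(4K)=1/4$.
- *Some $i\in A$ lies on more than $2M$ surviving edges.* The other edges through $i$ meet $A$ and each other only in $i$. They therefore survive independently, each with probability $\theta/\pi_i$. Their number has mean and variance at most $\deg(i)\theta/\pi_i=M$. By Chebyshev's inequality and a union bound over $i\in A$, this event has probability at most $kM/(M-1)^2\le2k/M\le1/4$.

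Call a surviving edge *accepted* if neither event occurs. Let $b$ count the accepted edges and $v$ the kept vertices. Then
$$\mathbb E\,b\ge\frac{\theta|\mathcal G'|}2,\qquad\mathbb E\,v=\frac{k|\mathcal G'|}{4K\Delta}=\frac{k\theta|\mathcal G'|}M.$$
Hence $\mathbb E[kb-Mv/2]\ge0$. The expression inside is zero when $v=0$, and $v>0$ has positive probability. So some outcome has $v>0$ and $kb/v\ge M/2$.

In this outcome, each accepted edge $A$ is exactly the disagreement set of $f_A$ and $g$ on the kept vertices. The average degree is at least $M/2\ge k$, and the maximum degree is at most $2M$. This is a $k$-weave with $f_0=g$, a contradiction. Therefore $|W|\le u|V|$. ∎
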